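\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\overline{T}}
\newcommand{\he}{\hat\eta}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Lap}{\mathcal{L}}

\title{On the Solvable Cases of Fisher's Nile Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher's Nile problem asks when an exact ancillary statistic can supply the part of the minimal sufficient statistic that the maximum likelihood estimator leaves out. The standard solutions come from a group of transformations or from a random design. Whether these are the only sources is a converse question to the classical theory of invariance.

We determine all one-parameter curved exponential families, of any order, that have an asymptotically smooth ancillary complement whose values at any two sample sizes are jointly ancillary. There are exactly three types: transformation models, models with a linear ancillary, and an exceptional type of order two. The simplest exceptional model is a pair of inverse Gaussian populations whose drifts have a known sum. No densities or polynomial constraints are assumed. The bivariate normal correlation model is of none of the three types. For a vector parameter the list is longer, since inhomogeneous isoparametric hypersurfaces give further solutions.
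\end{abstract}

\tableofcontents

\section{Introduction}

Fisher \cite{F36} ended his 1936 paper on uncertain inference with a parable. The land of a village on the Nile has to be divided so that the share of the harvest falling to each household is the same for every height of the flood. The land is the sample space, the height is a scalar parameter, and the division is an ancillary statistic. Fisher wanted to know whether the configuration of a sample from a location family has a counterpart in general.

His own illustration \cite{F73} is the density
\begin{equation}\label{eq:nile}
f(x,y;\theta)=e^{-\theta x-y/\theta},\qquad x,y>0,\quad \theta>0 .
\end{equation}
Here the minimal sufficient statistic $(\overline X,\overline Y)$ splits into the maximum likelihood estimator (MLE) and the ancillary $\overline X\,\overline Y$. Kagan and Malinovsky \cite{KM} studied \eqref{eq:nile} together with two related models. One is $N(\theta,c^2\theta^2)$, where $\overline X/S$ plays the same role. The other, connected with the Nile problem by Flatto and Shepp \cite{FS}, is the standard bivariate normal law with unknown correlation. They used ancillaries to rule out uniformly minimum variance unbiased estimators, and they posed the general problem of describing the ancillary functions of an incomplete sufficient statistic.

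Some hypothesis on the model is needed, as Feller \cite{Fe} showed. Ch\`eze and Ollivier \cite{CO} solve the literal land problem when the effect of the flood depends only on altitude. Under polynomial constraints on the canonical parameters, Wijsman \cite{Wi} constructed randomized similar tests, and Kagan and Shalaevskii \cite{KS} studied similar regions in the sufficient algebra of the Behrens--Fisher problem. These results concern one sample size at a time.

The ancillaries used in conditional inference are different. They are smooth, they serve at all sample sizes, and they remain ancillary jointly as the observations accumulate. Two sources of such statistics are standard. The first is invariance, developed for exponential families by Barndorff-Nielsen, Bl\ae sild, Jensen and J\o rgensen \cite{BBJJ}. The second is a random design, as in Cox's example of two measuring instruments \cite{Cox}. In other models one turns to approximate ancillaries (Efron and Hinkley \cite{EH}, Barndorff-Nielsen \cite{BN80}). The common view is expressed by Fraser, Fraser and Staicu \cite{FFS}: exact ancillaries ``are rather rare and seem limited to location-type models and simple variants.'' We know of no general theorem to this effect.

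Theorem \ref{th:main} below is such a theorem for one-parameter curved exponential families. It shows that there is exactly one source besides the two standard ones. Its simplest representative is
\begin{equation}\label{eq:IG}
f(x,y;\theta)=\frac{e}{2\pi(xy)^{3/2}}
\exp\Big\{-\frac12\Big(\frac1x+\frac1y+\theta^2x+(1-\theta)^2y\Big)\Big\},
\quad x,y>0,
\end{equation}
with $0<\theta<1$ and with the ancillary $1/\overline X+1/\overline Y$. For a fixed sample size, the ancillarity follows at once from Tweedie's results \cite{Tw} on reciprocals of inverse Gaussian variables. Related identities underlie the simplex and Leipnik dispersion models \cite{BJ,Jo}. What is new is the completeness of the list, including the description of the whole exceptional type.

The result resembles the theorem of Daniels \cite{Da} and Bl\ae sild and Jensen \cite{BlJ} that, on the line, the renormalized saddlepoint approximation is exact only for the normal, gamma and inverse Gaussian families. As in their work, one step compares coefficients of a Laplace expansion. The proof also uses Csisz\'ar's entropy method for conditional limit theorems \cite{Cs} and a local form of the fundamental theorem of projective geometry.

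The theorem is about sequences of statistics. It does not decide whether a model has some ancillary at a single sample size.

\section{Sufficiency, Joint Ancillarity and Three Types of Models}

Let $\mu$ be a $\sigma$-finite Borel measure on $\R^d$, $d\ge2$, not concentrated on an affine hyperplane. Put
$$\Lap(\eta)=\int e^{\eta\cdot x}\mu(dx),\qquad \psi=\log\Lap,$$
and assume that the interior $H$ of $\{\Lap<\infty\}$ is not empty. The gradient $\nabla\psi$ is an analytic diffeomorphism of the convex set $H$ onto an open set $M$. Denote its inverse by $\he$, and the derivative of $\he$ by $I(m)$; this is the Fisher information matrix. For $m\in M$ let $P_m$ be the law $\exp\{\he(m)\cdot x-\psi(\he(m))\}\mu(dx)$, which has mean $m$. The same symbol denotes the law of an i.i.d.\ sequence $T_1,T_2,\ldots$, with sample means $\T_n$.

A \emph{model} is a real analytic curve $\eta(\theta)$ in $H$, defined on an open interval, that has $\eta'\ne0$ and lies in no affine hyperplane. The last requirement says that $\T_n$ is minimal sufficient. The \emph{mean curve} is $m(\theta)=\nabla\psi(\eta(\theta))$.

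Consider statistics $W_n=A_n(\T_n)$, $n\ge n_0$, where $A_n:\R^d\to\R^{d-1}$ are Borel maps. We impose two conditions.

\medskip\noindent
Condition 1. On a neighborhood of some point $m_0=m(\theta_0)$, the maps $A_n$ converge uniformly to a $C^\infty$ map $A$ of rank $d-1$.

\medskip\noindent
Condition 2. For $n_0\le n<N$, the law of $(W_n,W_N)$ does not depend on $\theta$.

\medskip
By the law of large numbers, $A$ is then constant on the mean curve near $m_0$. Hence $A$ and the local MLE form a coordinate system there, and in this sense $A$ is a complement to the MLE. Condition 1 is local, and the maps $A_n$ need not be continuous.

Condition 2 has a simple meaning. Fisher regarded the ancillary as an index of the precision achieved. Suppose that an experimenter looks at $W_n$ alone and decides whether to stop or to go on to $N$ observations. Condition 2 says that the final sample size and the final value of $W$ are jointly ancillary, whatever rule is used. The condition has to be stated, because separately ancillary statistics need not be jointly ancillary (Basu \cite{Ba}).

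Here are the three types of models.

\medskip\noindent
{\bf Type I.} A closed one-parameter group of affine maps of $\R^d$ permutes the laws $P_m$, and the mean curve lies in one of its orbits.

\medskip\noindent
{\bf Type II.} For some linear map $A$ of rank $d-1$, the statistic $A(T_1)$ is ancillary.

\medskip\noindent
{\bf Type III.} The order is $d=2$. After an affine change of $T$ and an exponential tilt of $\mu$, the measure $\mu$ is carried by $[0,\infty)^2$,
\begin{equation}\label{eq:III}
\Lap(-k_1^2,-k_2^2)=h(k_1+k_2)<\infty\qquad(k_1,k_2>0,\ k_1+k_2\ge1)
\end{equation}
for some function $h$, and $\eta(\theta)=-(p^2,(1-p)^2)$ with $p=p(\theta)\in(0,1)$.

\medskip\noindent
{\bf Example 1}.\\
Model \eqref{eq:nile} is of Type I, with the group $(x,y)\mapsto(x/\lambda,\lambda y)$. So is $N(\theta,c^2\theta^2)$, with $T=(X,X^2)$ and the group $(t_1,t_2)\mapsto(\lambda t_1,\lambda^2t_2)$.

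\medskip\noindent
{\bf Example 2}.\\
Let $N$ equal $1$ or $2$ with known probabilities, and given $N$ let $X$ be normal with mean $N\theta$ and variance $N$. This model is of Type II, with $T=(X,N)$ and $\eta(\theta)=(\theta,-\theta^2/2)$.

\medskip\noindent
{\bf Example 3}.\\
In \eqref{eq:IG}, $X$ and $Y$ are the times at which independent Brownian motions with drifts $\theta$ and $1-\theta$ first reach level $1$. The model is of Type III, with $T=(X,Y)/2$ and $h(k)=e^{-k}$. It is not of Type II, since its mean curve is not straight. The score $(1-\theta)Y-\theta X$ has standardized skewness
$$3(2\theta-1)/\sqrt{\theta(1-\theta)} .$$
This is not constant, so no one-parameter group of transformations, affine or not, that acts smoothly on $\theta$ generates the model.

\begin{thm}\label{th:main}
The following properties of a model are equivalent.
\begin{enumerate}
\item[(i)] Some sequence $W_n$ satisfies Conditions 1 and 2.
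\item[(ii)] The model is of Type I, II or III.
\item[(iii)] There is a Borel map $A:\R^d\to\R^{d-1}$, smooth and of rank $d-1$ near a point of the mean curve, such that the law of the whole sequence $(A(\T_n))_{n\ge1}$ does not depend on $\theta$.
\end{enumerate}
In (i), the level curves of $A$ near $m_0$ are arcs of the orbits in Type I, of the parallel lines $\{A=\text{const}\}$ in Type II, or of the hyperbolas $1/t_1+1/t_2=\text{const}$ in Type III.
\end{thm}

Conditions 1 and 2 are assumed throughout Sections \ref{se:stat}--\ref{se:an}. The proof is completed in Section \ref{se:proof}.

\section{Statistical Method: From One Curve to All Level Curves}\label{se:stat}

We first show that $W_n$ is ancillary along every nearby level curve of $A$, and not only along the mean curve.

Let $\psi^*$ be the convex conjugate of $\psi$, and put
$$D(t,m)=\psi^*(t)-\he(m)\cdot t+\psi(\he(m)),\qquad t\in\R^d,\ m\in M.$$
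For $t\in M$ this is the Kullback--Leibler divergence $\mathrm{KL}(P_t\|P_m)$, and
\begin{equation}\label{eq:grad}
\nabla_tD=\he(t)-\he(m),\qquad \nabla_mD=I(m)(m-t).
\end{equation}
We use Cram\'er's theorem (\cite{DZ}, Corollary 6.1.6): the sequence $n^{-1}\log P_m(\T_n\in C)$ has lower limit at least $-\inf_CD(\cdot,m)$ if $C$ is open, and upper limit at most $-\inf_CD(\cdot,m)$ if $C$ is closed.

Take a closed ball $B\subset M$, centered at $m_0$, inside the neighborhood of Condition 1. By continuity and convexity there is $c_0>0$ such that $D(\cdot,m)\ge c_0$ outside the interior of $B$, for all $m$ near $m_0$.

\begin{lem}\label{lem:LD}
Let Borel maps $\Phi_n:\R^d\to\R^q$ converge uniformly on $B$ to a continuous map $\Phi$. For $m$ near $m_0$ put $J(z)=\inf\{D(t,m):t\in B,\ \Phi(t)=z\}$. Then $\min(J,c_0)$ is determined by the laws of the variables $\Phi_n(\T_n)$ under $P_m$.
\end{lem}

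The short proof is in the Appendix.

On the curve $\{A=A(m_0)\}$, the function $D(\cdot,m_0)$ has a nondegenerate minimum at $m_0$. Let $(m,a)$ be close to $(m_0,A(m_0))$. By the implicit function theorem, $D(\cdot,m)$ has a unique minimizer $\pi(m,a)$ on $B\cap\{A=a\}$. The minimizer is smooth in $(m,a)$, the minimum is less than $c_0$, and there is no other critical point on this curve in a fixed neighborhood of $m_0$.

\begin{lem}\label{lem:gibbs}
There is a neighborhood $U$ of $m_0$ such that, for every $n\ge n_0$, the law of $W_n$ under $P_m$, $m\in U$, depends only on $A(m)$.
\end{lem}

\begin{proof}
Fix $n$ and $(m,a)$, and put $t=\pi(m,a)$. Let $Q$ be the conditional law of $T_1,\ldots,T_N$ under $P_m$, given the event $C_N=\{|W_N-a|<\varepsilon\}$. Cram\'er's lower bound gives $P_m(C_N)\ge e^{-ND(t,m)-o(N)}$.

Let $\delta>0$. Since the minimizer is unique, the upper bound gives, for small $\varepsilon$, some $\delta'>0$ and all large $N$,
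$$P_m\big(C_N\cap\{|\T_N-t|\ge\delta\}\big)\le e^{-N(D(t,m)+\delta')}.$$
Each moment of $\T_N$ under $P_m$ is bounded in $N$. H\"older's inequality with a high moment therefore yields $\limsup_NE_Q|\T_N-t|\le\delta$. Now
$$\mathrm{KL}(Q\|P_t^{\otimes N})=-\log P_m(C_N)-ND(t,m)-N(\he(t)-\he(m))\cdot(E_Q\T_N-t),$$
and so $\limsup_NN^{-1}\mathrm{KL}(Q\|P_t^{\otimes N})\le\delta|\he(t)-\he(m)|$.

The law $Q$ is exchangeable. Let $Q_n$ be its marginal on the first $n$ observations. Superadditivity of the divergence from a product measure gives, as in \cite{Cs},
$$\lfloor N/n\rfloor\,\mathrm{KL}(Q_n\|P_t^{\otimes n})\le\mathrm{KL}(Q\|P_t^{\otimes N}).$$
By Pinsker's inequality, $Q_n\to P_t^{\otimes n}$ in total variation when first $N\to\infty$ and then $\varepsilon\to0$.

Take $m=m(\theta)$. By Condition 2, the law of $W_n$ under $Q$ does not depend on $\theta$. Hence neither does its law under $P_{\pi(m(\theta),a)}$. Finally, $A(\pi(m,a))=a$ and $\pi(m(\theta),A(m_0))=m(\theta)$. So $(\theta,a)\mapsto\pi(m(\theta),a)$ is a local diffeomorphism, and we let $U$ be the image of a small box.
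\end{proof}

Condition 2 will not be used again. The level sets of $A$ in $U$ are arcs, and the one through $m_0$ is an arc of the mean curve. Let $X$ be a smooth vector field on $U$, without zeros, tangent to these arcs.

\begin{lem}\label{lem:rec}
If $U$ is small enough, then for $t,m\in U$
\begin{equation}\label{eq:rec}
(\he(t)-\he(m))\cdot X(t)=0\quad\Longrightarrow\quad(t-m)\cdot I(m)X(m)=0 .
\end{equation}
\end{lem}

\begin{proof}
The left side says that $t$ is a critical point of $D(\cdot,m)$ on its level curve. Thus $t=\pi(m,a)$ with $a=A(t)$. By Lemmas \ref{lem:LD} and \ref{lem:gibbs}, $D(\pi(m,a),m)$ depends on $m$ only through $A(m)$. Differentiate it in the direction $X(m)$, keeping $a$ fixed. The first argument contributes nothing, because it is a critical point. Now \eqref{eq:grad} gives the right side.
\end{proof}

\section{Geometric Method and Transformation Models}\label{se:geo}

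Define
$$V(t)=\big(X(t),\ \he(t)\cdot X(t)\big)\in\R^{d+1}.$$
Multiplying $X$ by a function multiplies $V$ by the same function.

\begin{lem}\label{lem:sym}
Suppose that on some nonempty open subset of $U$ the field $X$ can be chosen so that $V$ is an affine function of $t$. Then the model is of Type I, and the level curves of $A$ near $m_0$ are arcs of orbits.
\end{lem}

\begin{proof}
Extend $X$ from this subset to an affine field on $\R^d$, and let $G=\{g_\tau\}$ be its flow. The derivative of $\psi^*$ along $X$ is $\he\cdot X$, which is affine. So $\psi^*\circ g_\tau-\psi^*$ is affine near a point $m_1$ of the subset, for small $\tau$. Therefore $D(g_\tau t,g_\tau m_1)=D(t,m_1)$ for $t$ near $m_1$.

The rate function near its minimum determines the cumulant function near zero. Hence $g_\tau$ carries $P_{m_1}$ to $P_{g_\tau m_1}$. By tilting and the group property, every $g\in G$ carries each $P_m$ to $P_{gm}$. The induced action on canonical parameters is affine. Since every arc of $\eta(\theta)$ affinely spans $\R^d$, we have:
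\begin{equation}\label{eq:free}
\text{only the identity of $G$ fixes an arc of the mean curve pointwise.}
\end{equation}

For bounded Borel $\varphi$, the function $m\mapsto E_m\varphi(W_n)$ is analytic on $M$. By Lemma \ref{lem:gibbs} its derivative along $X$ vanishes on an open set, and hence on $M$. So the law of $W_n$ is constant on orbits. Letting $n\to\infty$, we get
\begin{equation}\label{eq:inv}
A(gm)=A(m)\quad\text{whenever $g\in G$ and $m,gm\in U$.}
\end{equation}
Thus $X$ is tangent to the level curves throughout $U$. By analyticity it is tangent to the whole mean curve. By \eqref{eq:free} it does not vanish identically there. Its Fisher length is constant on orbits, and so, by analyticity, is a nonzero constant on the mean curve. The mean curve therefore lies in one orbit.

An element fixing $m_0$ fixes this orbit pointwise, so it is the identity. Suppose that elements $g^{(j)}\in G$ tend to the identity. By \eqref{eq:inv}, for large $j$ we have $g^{(j)}m_0=g_{\tau_j}m_0$ with $\tau_j\to0$, and hence $g^{(j)}=g_{\tau_j}$. Thus $G$ is locally compact as a subgroup of the affine group, and so it is closed.
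\end{proof}

Let $L_t:\R^d\to\R^{d+1}/\R V(t)$ be the linear map sending $\xi$ to the class of $\partial_\xi V(t)$. It is the differential of the map that assigns to $t$ the line $\R V(t)$. For $m\in U$ define a linear functional on $\R^{d+1}$ by $\ell_m(x,x_0)=x_0-\he(m)\cdot x$. Then
\begin{equation}\label{eq:ell}
\ell_m(V(t))=(\he(t)-\he(m))\cdot X(t),\qquad
\ell_t(\partial_\xi V(t))=\xi\cdot I(t)X(t).
\end{equation}
In particular, $\ker L_t$ is contained in the hyperplane $(I(t)X(t))^\perp$, and $L_t\neq0$.

\begin{lem}\label{lem:proj}
If $L_t$ has rank at least two at some point of $U$, then the hypothesis of Lemma \ref{lem:sym} holds.
\end{lem}

\begin{proof}
Work in a ball on which the rank is at least two, and fix $t$ in it. Let $m$ be close to $t$ and satisfy $\ell_m(V(t))=0$. By \eqref{eq:ell}, the zero set of $\ell_m\circ V$ is a smooth hypersurface near $t$. By \eqref{eq:rec} it lies in a hyperplane, so it coincides with that hyperplane near $t$. Consequently
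\begin{equation}\label{eq:flat}
\ell_m(V)=\ell_m(\partial_\xi V)=0\quad\Longrightarrow\quad\ell_m(\partial^2_\xi V)=0
\end{equation}
at the point $t$.

Choose $\xi_0\perp I(t)X(t)$ with $L_t\xi_0\ne0$. For $\xi$ near $\xi_0$, the annihilator of $V$ and $\partial_\xi V$ has dimension $d-1$ and depends continuously on $\xi$. At $\xi_0$ it contains $\ell_t$. The nonzero multiples of the functionals $\ell_m$, with $m$ near $t$, form an open set. By \eqref{eq:flat}, a nonempty open part of the annihilator vanishes on $\partial^2_\xi V$, and so all of it does.

Write $L=L_t$, and let $q(\xi)$ be the class of $\partial_\xi^2V$ modulo $V$. We have shown that $q(\xi)\wedge L\xi=0$ on an open set, and hence for all $\xi$. Two components $L_1,L_2$ of $L$ are independent linear forms. The identity $q_1L_2=q_2L_1$ gives $q_1=2\omega L_1$ for a linear form $\omega$, and then $q=2\omega L$. The form $\omega$ is unique and depends smoothly on $t$. With subscripts on $V$ denoting partial derivatives, this says that
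\begin{equation}\label{eq:Vij}
V_{ij}=\omega_iV_j+\omega_jV_i+\kappa_{ij}V
\end{equation}
for a smooth symmetric matrix $\kappa$.

Put $R_{ij}=\kappa_{ij}+\omega_i\omega_j-\partial_j\omega_i$. By \eqref{eq:Vij}, the relation $V_{ijk}=V_{ikj}$ becomes
$$(R_{kj}-R_{jk})V_i+R_{ij}V_k-R_{ik}V_j\equiv0\pmod V.$$
Contracting with $\xi_i\xi_j\zeta_k$ gives
$$\big(R(\zeta,\xi)-2R(\xi,\zeta)\big)L\xi+R(\xi,\xi)L\zeta=0 .$$
The vectors $L\xi$ and $L\zeta$ are independent for a dense set of pairs. So $R(\zeta,\xi)=2R(\xi,\zeta)$ for all pairs, which forces $R=0$. In particular $\partial_j\omega_i$ is symmetric, and $\omega=d\log\rho$ for a positive function $\rho$. Finally $(V/\rho)_{ij}=R_{ij}V/\rho=0$, so $V/\rho$ is affine.
\end{proof}

\section{Analytical Method and the Exceptional Type}\label{se:an}

In this section $L_t$ has rank one throughout $U$. We shall see that the hypersurfaces orthogonal to the level curves are then flat in both mean and canonical coordinates. Foliations with such double flatness were studied by Barndorff-Nielsen and Bl\ae sild \cite{BB}. The split into two cases has a Riemannian analogue in the theorem of Gromoll and Grove \cite{GG} that one-dimensional metric foliations of space forms are homogeneous or flat.

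\subsection{Coordinates and a pivot}

Parametrize the model by Fisher arc length $s$. Put $u=\eta'(s)$ and $v=m'(s)$, so that $u\cdot v=1$. We shrink $U$ when necessary.

By the constant rank theorem, the line $\R V(t)$ is constant on the hypersurfaces of a foliation, whose tangent spaces are $(I(t)X(t))^\perp$. They are transversal to the level curves. On the hypersurface through $m(s)$, constancy of the line gives
\begin{equation}\label{eq:dual1}
X(t)\parallel v(s),\qquad(\he(t)-\eta(s))\cdot v(s)=0 .
\end{equation}
Then \eqref{eq:rec} with $m=m(s)$, followed by a comparison of tangent spaces, gives
\begin{equation}\label{eq:dual2}
(t-m(s))\cdot u(s)=0,\qquad I(t)X(t)\parallel u(s).
\end{equation}

Let $\be(s)$ and $\bff(s)$ be $d\times(d-1)$ matrices solving the linear equations
$$\be'=v\alpha^\top,\quad\alpha=-\be^\top u';\qquad
\bff'=u\beta^\top,\quad\beta=-\bff^\top v'.$$
Choose initial values for which $\be^\top u=0$, $\bff^\top v=0$, and $\bff^\top\be$ is the identity matrix. The equations preserve these relations. With $c=u\cdot v'$ we then have
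\begin{equation}\label{eq:frenet}
v'=cv-\be\beta,\qquad u'=-cu-\bff\alpha .
\end{equation}

For small $a\in\R^{d-1}$ set $t(s,a)=m(s)+\be(s)a$. This point lies on the hypersurface through $m(s)$, and
$$\partial_st=w_a(s)v(s),\qquad w_a(s)=1+\alpha(s)\cdot a>0 .$$
By \eqref{eq:dual1}, the curves $s\mapsto t(s,a)$ are the level curves. After composing all $A_n$ with a fixed local diffeomorphism, extended to a Borel map, we may assume that $A(t(s,a))=a$.

By \eqref{eq:dual1} we can write
\begin{equation}\label{eq:b}
\he(t(s,a))=\eta(s)+\bff(s)b .
\end{equation}
By \eqref{eq:dual2}, the $s$-derivative of \eqref{eq:b} is parallel to $u$. Multiplying it by $\be^\top$ gives $\partial_sb=0$. So $b=b(a)$, and this is a local diffeomorphism with $b(0)=0$.

Put $Y_s(t)=\bff(s)^\top(t-m(s))$. Under $P_{m(s)}$, the cumulant function $\Psi$ of $Y_s(T_1)$ satisfies $\Psi(0)=0$ and $\nabla\Psi(b(a))=a$. Near zero it therefore does not depend on $s$. For $a'$ near $a$, with $b=b(a)$ and $b'=b(a')$, and for bounded Borel $\varphi$,
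$$E_{t(s,a)}\big[\varphi(W_n)e^{n(b'-b)\cdot Y_s(\T_n)}\big]
=e^{n(\Psi(b')-\Psi(b))}E_{t(s,a')}\varphi(W_n).$$
The right side is free of $s$ by Lemma \ref{lem:gibbs}. By uniqueness of Laplace transforms,
\begin{equation}\label{eq:pivot}
\text{the law of $(W_n,Y_s(\T_n))$ under $P_{t(s,a)}$ does not depend on $s$.}
\end{equation}

\begin{lem}\label{lem:beta}
The vector $\beta$ is constant. If $\beta=0$, the model is of Type II, and the level curves of $A$ are those of the linear ancillary.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:LD}, with a smaller ball $B$, to $\Phi_n=(A_n,Y_s)$ and $m=m(s)$. By \eqref{eq:pivot}, for small $\varepsilon$ the set
$$\{y:J(0,y)\le\varepsilon\}=\{Y_s(m(\sigma)):D(m(\sigma),m(s))\le\varepsilon\}$$
does not depend on $s$. Up to $O(|\sigma-s|^3)$ we have $Y_s(m(\sigma))=-\beta(s)(\sigma-s)^2/2$ and $D(m(\sigma),m(s))=(\sigma-s)^2/2$. So this set, divided by $\varepsilon$, tends to the segment from $0$ to $-\beta(s)$. Hence $\beta$ is constant.

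If $\beta=0$, then $\bff$ and $\bff^\top m(s)$ are constant, and $A=Y_s$. Since $\Psi$ is free of $s$, the law of $\bff^\top T_1$ is constant on an interval of parameter values. By analyticity it is constant on the whole model.
\end{proof}

\subsection{Arcs of equal length}

From now on $\beta\ne0$. Put
$$\zeta_s(\sigma)=-\frac{(\bff(s)\beta)\cdot v(\sigma)}{|\beta|^2},\qquad
y_a(s,\sigma)=\int_s^\sigma w_a(\tau)\zeta_s(\tau)\,d\tau .$$
By \eqref{eq:frenet}, $\zeta_s(s)=0$ and $\zeta_s'(s)=1$. Thus $y_a(s,\sigma)=w_a(s)(\sigma-s)^2/2+O(|\sigma-s|^3)$.

\begin{lem}\label{lem:length}
Fix $a$ and $s_1$. For all small $\varepsilon>0$ the integral
$$\int_{\{\sigma:\ y_a(s,\sigma)<\varepsilon\}}\sqrt{w_a(\sigma)}\,d\sigma,$$
taken over $\sigma$ near $s_1$, is the same for all $s$ in a fixed neighborhood of $s_1$.
\end{lem}

\begin{proof}
Choose a small $l>0$ such that $y_a(s,\sigma)>0$ for distinct $s,\sigma\in[s_1-l,s_1+l]$. Let $\Delta=(s_1-l/2,s_1+l/2)$ and $\Omega=\{t(\sigma,a'):|\sigma-s_1|\le l,\ |a'-a|\le l\}$. For $t\in\R^d$ put
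$$\tilde y_s(t)=\beta\cdot(a-Y_s(t))/|\beta|^2 .$$
Then $\tilde y_s(t(\sigma,a))=y_a(s,\sigma)$ and $\partial_s\tilde y_s(t)=-u\cdot(t-m(s))$.

Let $\lambda=1+\beta\cdot b(a)>0$. By \eqref{eq:b}, the log-likelihood of $P_{t(s,a)}$ at $\T_n=t$ has $s$-derivative $n\lambda u\cdot(t-m(s))$. Hence the measure
$$\nu_n(dt)=\mathbf 1\{|A_n(t)-a|<\delta_n\}\,e^{n\lambda\tilde y_s(t)}\,P_{t(s,a)}(\T_n\in dt)$$
does not depend on $s$. By \eqref{eq:pivot}, neither does $\int\varphi(\tilde y_s)\,d\nu_n$, for continuous $\varphi\ge0$ with compact support.

Let $\delta_n\to0$ so slowly that $P_{t(s_1,a)}(|W_n-a|<\delta_n)\to1$. Under the same law $\tilde y_{s_1}(\T_n)\to0$ in probability, so $\nu_n(\Omega)\ge e^{-o(n)}$. Along a subsequence, the normalized restrictions of $\nu_n$ to $\Omega$ converge weakly to a probability measure $\nu$. It is carried by the arc $a'=a$, and we regard it as a measure in the variable $\sigma$.

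By Cram\'er's theorem there is $c_1>0$ such that $P_{t(s,a)}(\T_n\notin\Omega)\le e^{-c_1n}$ for each $s\in\Delta$ and large $n$. Put $\varepsilon_0=c_1/(2\lambda)$, and let $\varphi$ be supported in $(-\varepsilon_0,\varepsilon_0)$. For $s\in\Delta$, the complement of $\Omega$ contributes $O(e^{-c_1n/2})$ to $\int\varphi(\tilde y_s)\,d\nu_n$. Along the subsequence, therefore,
\begin{equation}\label{eq:nu}
\int\varphi(y_a(s,\sigma))\,\nu(d\sigma)=\lim\frac1{\nu_n(\Omega)}\int\varphi(\tilde y_s)\,d\nu_n,\qquad s\in\Delta .
\end{equation}
The right side is free of $s$. Thus, for $0<\varepsilon<\varepsilon_0$, the number $\Lambda(\varepsilon)=\nu\{\sigma:y_a(s,\sigma)<\varepsilon\}$ is the same for all $s\in\Delta$. For every $s\in[s_1-l,s_1+l]$, relation \eqref{eq:nu} holds with $\le$ in place of equality. Taking $s$ in the support of $\nu$ shows that $\Lambda(\varepsilon)>0$.

Let $\chi$ be continuous with compact support in $\Delta$. By Fubini's theorem, as $\varepsilon\to0$,
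$$\Lambda(\varepsilon)\int\chi\sqrt{w_a}\,ds
=\int\nu(d\sigma)\int_{\{s:\ y_a(s,\sigma)<\varepsilon\}}\chi\sqrt{w_a}\,ds
=2\sqrt{2\varepsilon}\Big(\int\chi\,d\nu+o(1)\Big).$$
So on $\Delta$ the measure $\nu$ is a constant multiple of $\sqrt{w_a}\,d\sigma$. The constant is positive because $\Lambda>0$. The lemma follows.
\end{proof}

Introduce the variable $r=\int_s^\sigma\sqrt{w_a}$, and write the Taylor expansion of $y_a(s,\cdot)$ as $r^2/2+\sum_{j\ge3}y_jr^j/j!$. Laplace's method gives, for the integral over a small interval about $r=0$,
$$\int e^{-Ny_a}dr=\sqrt{2\pi/N}\Big(1+\frac{Z_1}{24N}+\frac{Z_2}{1152N^2}+O(N^{-3})\Big),$$
where
$$Z_1=5y_3^2-3y_4,\qquad Z_2=385y_3^4-630y_3^2y_4+105y_4^2+168y_3y_5-24y_6 .$$
By Lemma \ref{lem:length}, $Z_1$ and $Z_2$ do not depend on $s$, for each small $a$.

\begin{lem}\label{lem:ode}
The order is $d=2$, and $\alpha$ is a nonzero constant. Put $K=\alpha\beta\ne0$. Then either $c$ is constant, or
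\begin{equation}\label{eq:ric}
c'=c^2/3-3K/2 .
\end{equation}
\end{lem}

\begin{proof}
Let $z_2$ and $z_3$ be the second and third derivatives of $\zeta_s$ at $s$. They do not involve $a$. With $w=w_a$ and $\kappa=w'/(2w)$, differentiation gives $y_3=(z_2+\kappa)/\sqrt w$ and $y_4=(z_3+2\kappa'-\kappa^2)/w$. Hence
$$Z_1=\frac{5z_2^2-3z_3}{w}+\frac{5z_2w'-3w''}{w^2}+\frac{5w'^2}{w^3}.$$
Let $a$ be $\tau$ times the $i$th basis vector, so that $w=1+\tau\alpha_i(s)$. Then $Z_1$ is a rational function of $\tau$, and it is the same function for all $s$. If $\alpha_i\alpha_i'\ne0$ on an interval, its only pole is $\tau=-1/\alpha_i(s)$, which moves with $s$. This is impossible, so $\alpha$ is constant.

Now $(\bff\alpha)'=(\alpha\cdot\beta)u$. Together with \eqref{eq:frenet}, this shows that the span of $u$ and $\bff\alpha$ is constant. The vectors $u(s)$ span $\R^d$. Therefore $d=2$ and $\alpha\ne0$.

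Take $a=0$, and write $y(\sigma)=y_0(s,\sigma)=-\bff(s)\cdot(m(\sigma)-m(s))/\beta$. We have $\be(\sigma)=\be(s)+\alpha(m(\sigma)-m(s))$, so \eqref{eq:frenet} gives
$$y''=c(\sigma)y'+1-Ky,\qquad y(s)=y'(s)=0 .$$
Repeated differentiation at $\sigma=s$ yields
\begin{align*}
y_3&=c, & y_5&=cy_4+(3c'-K)y_3+3c'',\\
y_4&=c^2+2c'-K, & y_6&=cy_5+(4c'-K)y_4+6c''y_3+4c'''.
\end{align*}
Thus $Z_1=2c^2-6c'+3K$, and so $c'=c^2/3+C$ for a constant $C$. Substitution gives
\begin{gather*}
y_4=\tfrac53c^2+2C-K,\qquad y_5=\tfrac{10}3c^3+(7C-2K)c,\\
y_6=\tfrac{70}9c^4+\big(\tfrac{215}9C-5K\big)c^2+\text{const}.
\end{gather*}
The terms in $c^4$ cancel in $Z_2$, leaving $Z_2=\frac{64}3(2C+3K)c^2+\text{const}$. If $c$ is not constant, then $2C+3K=0$.
\end{proof}

\subsection{Identification of the model}

Put $\gamma=\be/\alpha$ and $\gamma_*=\bff/\beta$. Then $\gamma'=v$ and $\gamma_*'=u$, and there are constant vectors $t_*,\eta_*$ with
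\begin{equation}\label{eq:cone}
t(s,a)=t_*+(1+\alpha a)\gamma(s),\qquad\he(t(s,a))=\eta_*+(1+\beta b)\gamma_*(s).
\end{equation}
By \eqref{eq:frenet},
\begin{equation}\label{eq:gam}
\gamma''=c\gamma'-K\gamma,\qquad\gamma_*''=-c\gamma_*'-K\gamma_* .
\end{equation}

\emph{Suppose that $c$ is constant.} The vectors $\gamma$ and $\gamma'$ are independent, so \eqref{eq:gam} gives $\gamma'=\mathbf B\gamma$ for a constant matrix $\mathbf B$. The affine field $X(t)=\mathbf B(t-t_*)=(1+\alpha a)v$ is tangent to the level curves. Also $\he\cdot X=\eta_*\cdot X$ is affine. By Lemma \ref{lem:sym} the model is of Type I.

\emph{Suppose that $c$ is not constant.} Translate $T$ and tilt $\mu$ so that $t_*=\eta_*=0$. Since $\gamma\cdot u=0$, \eqref{eq:cone} shows that $\psi(\rho\gamma_*(s))$ does not depend on $s$ for $\rho$ near $1$.

Write $c=-3\phi'/\phi$ with $\phi>0$. Equation \eqref{eq:ric} becomes $\phi''=K\phi/2$. Put $z=\phi'$. Then $\delta=z^2-K\phi^2/2$ is a constant, and $\delta\neq0$ because $c$ is not constant. Substitution shows that $z$ and $z^2+\delta$ solve the second equation in \eqref{eq:gam}. Moreover $z'\ne0$. After a linear change of coordinates, therefore,
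$$\gamma_*=\Gamma(z):=(z,\ z^2+\delta),\qquad\text{where $z^2-\delta$ has the sign of $K$.}$$
So the canonical curve is a parabola. Let $\mathcal Z$ be the component of $\{z:z^2\ne\delta\}$ that contains the values of $z$ found so far. For $\rho>0$ and $z\in\mathcal Z$, call $(\rho,z)$ \emph{good} if $\rho\Gamma(z)\in H$ and $\Lap(\rho'\Gamma(z'))$ is free of $z'$ for $(\rho',z')$ near $(\rho,z)$. We know that some pair $(1,z)$ is good.

\begin{lem}\label{lem:cont}
If $(\rho,z)$ is good for one $z\in\mathcal Z$, it is good for every $z\in\mathcal Z$.
\end{lem}

The proof, which rests on the positivity of $\mu$, is in the Appendix.

\begin{lem}\label{lem:III}
If $c$ is not constant, then $K<0$, the model is of Type III, and the level curves of $A$ are those of $1/t_1+1/t_2$.
\end{lem}

\begin{proof}
Suppose that $K>0$. Then $\mathcal Z$ is unbounded, and after a change of sign it contains a half-line $[z_0,\infty)$ with $z_0>0$. Let $P^z$ be the law with canonical parameter $\Gamma(z)$. By Lemma \ref{lem:cont}, the germ of $\rho\mapsto\Lap(\rho\Gamma(z))$ at $\rho=1$ is the same for all $z\ge z_0$. So the law of $\Gamma(z)\cdot T_1$ under $P^z$ does not depend on $z$. It is not degenerate, and hence gives positive mass to a compact interval $\Delta$ not containing $0$. Put $C_z=\{x:\Gamma(z)\cdot x\in\Delta\}$.

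Since $\Lap(\Gamma(z))$ is constant, Fatou's lemma gives $x_2\le0$ for $\mu$-almost all $x$. For large $z$ and such $x$,
$$\Gamma(z_0)\cdot x=\frac{z_0}z\Gamma(z)\cdot x+\Big(z_0^2+\delta-\frac{z_0}z(z^2+\delta)\Big)x_2\ \ge\ \frac{z_0}z\Gamma(z)\cdot x .$$
Thus $dP^z/dP^{z_0}$ is bounded on $C_z$, uniformly for large $z$. But each fixed $x$ lies outside $C_z$ for large $z$, so $P^{z_0}(C_z)\to0$. Then $P^z(C_z)\to0$, although it is a positive constant. Therefore $K<0$.

Now $\delta>0$. Scale $\phi$ so that $\delta=1$, and put $p=(1+z)/2$. A linear change of coordinates turns $\Gamma(z)$, $z\in\mathcal Z$, into $-(p^2,(1-p)^2)$, $0<p<1$. Write points of the open negative quadrant as $-(k_1^2,k_2^2)$ with $k_1,k_2>0$, so that $\rho=(k_1+k_2)^2$. The part of $H$ in this quadrant is connected, so by analyticity all its points are good. By Lemma \ref{lem:cont}, an arc $k_1+k_2=k$ that meets $H$ lies in $H$, and $\Lap$ has a constant value $h(k)$ on it.

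If $k\le k'<\sqrt2\,k$, the central point of the arc with index $k'$ is the midpoint of two mirror-image points of the arc with index $k$. By convexity, if the latter arc lies in $H$, so does the former, and $h(k')\le h(k)$. Starting from $k=1$ we obtain \eqref{eq:III} with $h$ bounded. Letting $k_1$ or $k_2$ tend to infinity shows that $\mu$ is carried by $[0,\infty)^2$.

Differentiation gives the mean
\begin{equation}\label{eq:mean}
\nabla\psi(-k_1^2,-k_2^2)=-\frac{h'(k)}{2h(k)}\Big(\frac1{k_1},\frac1{k_2}\Big),\qquad k=k_1+k_2,
\end{equation}
and $h'\ne0$ because the mean lies in the open quadrant. So $1/t_1+1/t_2$ is constant on the level curves. By analyticity, the whole curve $\eta(\theta)$ lies on the parabola. It cannot reach $p=0$ or $p=1$, where \eqref{eq:mean} becomes infinite.
\end{proof}

\section{Proof of the Classification}\label{se:proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
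Assume (i). If $L_t$ has rank at least two somewhere in $U$, Lemmas \ref{lem:sym} and \ref{lem:proj} give Type I. Otherwise Section \ref{se:an} applies. It gives Type II if $\beta=0$, Type I if $\beta\ne0$ and $c$ is constant, and Type III in the remaining case. The level curves were identified in each case. Since (iii) implies (i), it remains to derive (iii) from (ii).

\emph{Type I.} The linear part of an element $g$ of the group $G$ carries the covariance matrix of $P_m$ to that of $P_{gm}$. So $g$ and $g^{-1}$ stay bounded while $m$ and $gm$ stay in a compact subset of $M$. Since $G$ is closed, it acts properly on $M$. The stabilizer of a point of the mean curve is trivial, by the argument for \eqref{eq:free}. By the slice theorem for proper actions \cite{Pa}, the orbit of this point has an invariant neighborhood equivariantly diffeomorphic to $G\times S$, where $S$ is a ball in $\R^{d-1}$. Let $A$ be the projection to $S$ on this neighborhood, and $0$ elsewhere. Then $A$ is invariant. Affine maps commute with averaging, so (iii) holds.

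\emph{Type II.} The sequence $A(\T_n)$ is a function of the i.i.d.\ ancillary variables $A(T_j)$.

\emph{Type III.} For a measure $\nu$ on $[0,\infty)^2$ put $\tilde\nu(k_1,k_2)=\int e^{-k_1^2x_1-k_2^2x_2}\nu(dx)$. Let $\mathcal C$ be the class of measures for which $\tilde\nu$ is a finite function of $k=k_1+k_2$ in the region of \eqref{eq:III}. It contains $\mu$ and is closed under convolution. The function $A(x)=x_1x_2/(x_1+x_2)$, with $A(0)=0$, is continuous and homogeneous on the quadrant. Extend it by zero. We claim that
\begin{equation}\label{eq:claim}
\nu\in\mathcal C,\ \ \varphi\ge0\text{ bounded and Borel}\quad\Longrightarrow\quad\varphi(A)\,\nu\in\mathcal C .
\end{equation}
It suffices to show, for $\nu\ne0$, that the law of $A$ under the normalized tilt $e^{-k_1^2x_1-k_2^2x_2}\nu(dx)/\tilde\nu$ depends only on $k$.

Let $\sigma_\varepsilon$ be the product of two positive stable laws of index $1/2$, with $\tilde\sigma_\varepsilon=e^{-\varepsilon k}$. Then $\nu*\sigma_\varepsilon$ belongs to $\mathcal C$. It is carried by the open quadrant, where $1/A=1/x_1+1/x_2$. We have
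$$\frac{e^{-k_i^2x_i}}{x_i}=\int_0^\infty2(k_i+\tau)e^{-(k_i+\tau)^2x_i}d\tau .$$
So if a measure on the open quadrant has transform $g(k)$, its product with $1/A$ has transform $\int_0^\infty(2k+4\tau)g(k+\tau)\,d\tau$, which is again a function of $k$. By induction, all moments of $1/A$ under the tilt of $\nu*\sigma_\varepsilon$ depend only on $k$.

This tilt is the law of $x'+x''$, where $x'$ and $x''$ are independent and follow the tilts of $\nu$ and $\sigma_\varepsilon$. The coordinates of $x''$ are inverse Gaussian, so their reciprocals have a finite exponential moment. Since $1/A(x'+x'')\le1/A(x'')$, the moments determine the law of $1/A(x'+x'')$. Thus the law of $A(x'+x'')$ depends only on $k$. As $\varepsilon\to0$, $x''\to0$ in probability, and \eqref{eq:claim} follows.

Put $S_j=j\T_j$, so that $A(S_j)=jA(\T_j)$. Given bounded Borel functions $\varphi_j\ge0$, define
\begin{equation}\label{eq:recur}
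\nu_1=\varphi_1(A)\,\mu,\qquad\nu_j=\varphi_j(A)\,(\nu_{j-1}*\mu).
\end{equation}
All these measures lie in $\mathcal C$. Therefore
$$E_{m(\theta)}\prod_{j=1}^n\varphi_j(A(S_j))=\frac{\tilde\nu_n(p,1-p)}{h(1)^n}$$
does not depend on $\theta$. This proves (iii).
\end{proof}

\section{Some Applications of the Classification}

Theorem \ref{th:main} reduces the existence question to an inspection of the support and the mean curve. Call a model \emph{solvable} if it has the properties listed there.

\medskip\noindent
{\bf Example 4}.\\
Let $(X,Y)$ be standard bivariate normal with correlation $\rho$. The components of $T=((X+Y)^2/2,\ (X-Y)^2/2)$ are independent multiples of $\chi^2_1$ variables, with means $1+\rho$ and $1-\rho$. So the mean curve lies on the line $t_1+t_2=2$.

A one-parameter affine group preserving the support $[0,\infty)^2$ has the form $(t_1,t_2)\mapsto(e^{a\tau}t_1,e^{b\tau}t_2)$. No orbit of such a group contains a segment of this line, which excludes Type I. A linear ancillary would be a multiple of $X^2+Y^2$, whose variance is $4(1+\rho^2)$. This excludes Type II. By \eqref{eq:mean}, a mean curve of Type III is not straight. Hence the correlation model is not solvable. Of the three models considered in \cite{KM}, it is the only one that is not.

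\medskip\noindent
{\bf Example 5}.\\
Let $\mu$ have finite support, as in any one-parameter multinomial model. A connected affine group preserving the support is trivial, which excludes Type I. The means are bounded, which by \eqref{eq:mean} excludes Type III. So the model is solvable only if it is of Type II, and this can be read off from the law of one observation.

\medskip\noindent
{\bf Example 6}.\\
In nonlinear regression with replicates, $T_1$ is normal with mean $m(\theta)$ and unit covariance matrix. The mean curve coincides with the canonical curve, so it is not straight, and Type II is excluded. The support excludes Type III. The affine maps permuting the laws $P_m$ are the Euclidean motions. So the model is solvable exactly when the regression curve lies in an orbit of a closed one-parameter group of motions. For $d=2$ the curve must lie on a circle, and for $d=3$ on a circular helix.

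\medskip
Theorem \ref{th:main} depends on the parameter being a scalar, as the height of the flood is. With a vector parameter, even normal regression has solutions that come neither from a group nor from a linear ancillary.

We use the following result of Ozeki and Takeuchi \cite{OT}; Ferus, Karcher and M\"unzner \cite{FKM} give many more examples. There is a homogeneous quartic polynomial $F$ on $\R^{16}$ with
\begin{equation}\label{eq:CM}
|\nabla F|^2=16|x|^6,\qquad\Delta F=\text{const}\cdot|x|^2,
\end{equation}
for which $\Sigma=\{|x|=1,\ F(x)=0\}$ is not an orbit of any group of isometries. Here $\Delta$ is the Laplacian. The hypersurface $\Sigma$ of the sphere has four distinct principal curvatures, so it lies in no hyperplane.

\begin{thm}\label{th:iso}
Let $T_1,T_2,\ldots$ be independent normal vectors in $\R^{16}$ with unit covariance matrix and unknown mean $m\in\Sigma$. The map $A(x)=(|x|^2,F(x))$ has rank two along the $14$-dimensional manifold $\Sigma$, and the law of $(A(\T_n))_{n\ge1}$ does not depend on $m$. No affine group acts transitively on this model, and it has no nonconstant linear ancillary.
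\end{thm}

\begin{proof}
On $\Sigma$ we have $x\cdot\nabla F=4F=0$ and $|\nabla F|=4$, so the rank is two. The last sentence of the theorem follows from the two properties of $\Sigma$ stated above.

Let $\mathcal A$ be the algebra of polynomials in $|x|^2$ and $F$. It is stable under dilations. By \eqref{eq:CM} and the identity $x\cdot\nabla F=4F$, it is stable under $\Delta$, and hence under $e^{\tau\Delta}$. Consider the functions $q(x)e^{-\varepsilon|x|^2}$ with $q\in\mathcal A$ and $\varepsilon>0$. They are closed under products. Completing the square shows that they are closed under convolution with the standard normal density, and that their Laplace transforms at $m$ are functions of $A(m)$.

Use such functions for $\varphi_j(A)$ in \eqref{eq:recur}, with $\mu$ standard normal. Then
$$E_m\prod_{j=1}^n\varphi_j(A(S_j))=e^{-n|m|^2/2}\int e^{m\cdot x}\nu_n(dx)$$
is constant on $\Sigma$. By the Stone--Weierstrass theorem, these functions span a dense subspace of the continuous functions of $A$ that vanish at infinity. So the law of $(A(S_j))_{j\ge1}$ is free of $m$. By homogeneity, $A(\T_j)$ is a function of $A(S_j)$.
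\end{proof}

Two questions are not settled here. One is the classification for vector parameters. The other is whether, when $A_n=A$ for all $n$, Condition 2 in Theorem \ref{th:main} can be weakened to the ancillarity of each $W_n$ separately.

\appendix
\section{Proofs}

{\bf Proof of Lemma \ref{lem:LD}}
\begin{proof}
Put
$$J_*(z)=-\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log P_m(|\Phi_n(\T_n)-z|<\varepsilon).$$
For large $n$, the set $\{|\Phi_n-z|<\varepsilon\}$ contains the open set $\{t\in\operatorname{int}B:|\Phi(t)-z|<\varepsilon/2\}$. It is contained in the closed set
$$(\R^d\setminus\operatorname{int}B)\cup\{t\in B:|\Phi(t)-z|\le2\varepsilon\}.$$
Cram\'er's upper bound and compactness give $J_*\ge\min(J,c_0)$. If $J(z)<c_0$, the infimum defining $J(z)$ is attained in the interior of $B$, and the lower bound gives $J_*(z)\le J(z)$. Hence $\min(J,c_0)=\min(J_*,c_0)$.
\end{proof}

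\noindent{\bf Proof of Lemma \ref{lem:cont}}
\begin{proof}
Take the maximal open subinterval of $\mathcal Z$, containing the given point, on which $\rho\Gamma(z)\in H$. By analyticity all its points give good pairs, with the same germ $g$ of $\rho'\mapsto\Lap(\rho'\Gamma(z))$ at $\rho$. Suppose that an endpoint $z_1$ belongs to $\mathcal Z$, and put $\eta_1=\rho\Gamma(z_1)\notin H$.

The map $(\rho',z)\mapsto\rho'\Gamma(z)$ has Jacobian $\rho'(z^2-\delta)\ne0$. So $g(\rho')$ defines an analytic function on a small ball about $\eta_1$. The intersection of this ball with $H$ is convex, and the function agrees with $\Lap$ on a nonempty open part of it. Hence they agree on the whole intersection.

Restrict $\Lap$ to a line from a point of $H$ through $\eta_1$. The restriction is a one-dimensional Laplace transform of a positive measure, and it continues analytically past $\eta_1$. By Landau's theorem (\cite{Wid}, Chapter II, Theorem 5b), a finite endpoint of the interval of convergence of such a transform is a singular point. So $\Lap$ is finite at a point of the line beyond $\eta_1$. By convexity $\eta_1\in H$, a contradiction.
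\end{proof}

\end{document}
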